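\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newcommand{\R}{\mathbb{R}}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\begin{document}

\title{Control of the heat equation with long sampling periods: the least controller dimension and the least number of point sensors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The 1D heat equation with Dirichlet actuation and point measurement is known to be stabilizable by sampled-data controllers of large enough dimension. We find the exact dimension that linear time-invariant controllers need when the sampling is periodic and the period tends to infinity. The plant has nonzero eigenvalues $\mu_1>\mu_2>\dots$, of which $N_0\ge1$ are positive. The hold is either zero-order ($r=1$) or the generalized hold of Katz and Fridman ($r=2$). For synchronous sampling and all but finitely many sensor positions, the best decay rate in dimension $N\ge N_0$ tends to $-(\mu_1+2\mu_2+\dots+2\mu_{N+1})/(2N+r+1)$, and smaller dimensions do not stabilize. Thus about $\sqrt3N_0$ states are necessary and sufficient. We also find the exact cost of an offset between measurement and hold times. For synchronous static feedback from $m>N_0/2$ freely placed sensors the limit is $-(\mu_1+\dots+\mu_{2m})/(2m+r)$. Hence about $\frac{\sqrt3}{2}N_0$ sensors suffice, which for large $N_0$ is impossible for continuous-time static feedback. Finally, we give heat equations with a Robin condition that are stabilized by one sampled sensor and one gain, whereas continuous-time linear time-invariant controllers with one point sensor need arbitrarily large dimension.
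\end{abstract}

\section{Introduction}
Finite-dimensional output-feedback controllers for parabolic PDEs are commonly designed by modal decomposition. LMI conditions for the dimension of such a controller were given by Katz and Fridman in \cite{KF20}. In \cite{KF21} they treated the 1D heat equation with Dirichlet actuation and in-domain point measurement, together with a sampled-data implementation whose hold integrates a piecewise constant signal. Other measurements, small-gain and Riccati-based designs, and reduced-order controllers were studied in \cite{LP,GM,SF,NP}. These works provide sufficient conditions on the dimension.

The sampled-data results of \cite{KF21,KK} need short sampling intervals. Arbitrary periods were allowed in \cite{Liu} for feedback of the unstable modes and in \cite{LLW} for distributed observation. Existence of dynamic sampled-data stabilizers for well-posed systems was studied in \cite{Log}, and holds of freely designed shape were used for ODEs in \cite{Kab}. To the best of our knowledge, for a fixed hold neither the least dimension nor the least number of point sensors has been determined for any range of periods.

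In the present paper we determine both for long periods. The stable modes then almost die out between samples, so one might expect that only the $N_0$ unstable modes matter. This is not so. For large $N_0$, what matters is the number of leading eigenvalues needed to make their sum negative, which is about $\sqrt3N_0$ (the same count defines the Lyapunov dimension \cite{KY}). We consider linear time-invariant (LTI) controllers and an unstable plant without zero eigenvalue, and prove the following.
\begin{itemize}
\item For one sensor outside a finite set of positions, Theorem \ref{thm:dim} gives the limit of the best decay rate in each dimension $N\ge N_0$. The limit is approached by solving one system of linear equations. The converse covers all LTI controllers, observer-based or not.
\item For synchronous static feedback from $m>N_0/2$ freely placed sensors, Theorem \ref{thm:stat} gives the corresponding limit. Each sensor accounts for two modes. For $m\ge4$ this stabilizes plants that no continuous-time static feedback from $m$ point sensors can stabilize.
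\item Sampling is known to have a stabilizing effect on some ODEs \cite{Seu}. Proposition \ref{prop:sep} shows that, for heat equations with a Robin condition, the resulting saving in dimension and sensors is unbounded.
\end{itemize}
Our converse bound rests on a linear constraint satisfied by all closed-loop characteristic functions. For polynomials, root optimization under one affine constraint was solved in \cite{BGMO}. Here the infinite tail must also be estimated, uniformly over controllers with arbitrarily large gains. The constructions use the classical ideas of Pad\'e approximation and of Gauss quadrature for Chebyshev systems \cite{KS}.

The results are asymptotic in the period, which is constant and known. We do not estimate how long it must be, and we make no claim about overshoot or robustness.

\subsection{Notations and mathematical preliminaries}
Let $\lambda_n=n^2\pi^2$ and $\phi_n(x)=\sqrt2\sin(n\pi x)$, $n\ge1$. Then $\phi_n(x)=\phi_1(x)U_{n-1}(\cos\pi x)$, where $U_n$ are the Chebyshev polynomials of the second kind. The sampling period is $h$, and all limits are taken as $h\to\infty$. Positive constants $C,\varepsilon$ may change from line to line. These constants, and factors written as $e^{o(h)}$, are uniform with respect to the controller. Zeros are counted with multiplicity.

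\begin{lemma}\label{lem:main}
Let $\tau_1\ge\dots\ge\tau_d$ and $-\tau_d\le\alpha_0<\alpha_1$. Denote
\begin{equation}\label{eq:Omega}
\delta^*=-\frac1d\sum_{i=1}^d\tau_i,\qquad R=e^{\alpha_1h},\qquad \Omega(w)=\prod_{i=1}^d\max\{1,e^{\tau_ih}|w|\}.
\end{equation}
Let $\chi(w)=\sum_k\chi_kw^k$ be analytic on $|w|\le R$, with $|\chi|\le K\Omega$ on $|w|=R$. Then
\begin{equation}\label{eq:tail}
|\chi_kw^k|\le K(e^{-\delta^*h}|w|)^d(|w|/R)^{k-d}\le K\Omega(w)(|w|/R)^{k-d},\qquad k\ge d.
\end{equation}
Moreover, for each $\delta\in(\delta^*,\alpha_1]$ there are $\varepsilon,h_0>0$, independent of $\chi$ and $K$, with the following property. If $h\ge h_0$, $K\ge1$, $\chi(0)=1$ and $\chi$ has no zeros in $|w|<e^{\delta h}$, then
\begin{equation}\label{eq:near1}
|\chi(w)-1|\le Ke^{-\varepsilon h}\Omega(w),\qquad |w|\le e^{\alpha_0h}.
\end{equation}
\end{lemma}
\begin{proof}
The mean of $\tau_1,\dots,\tau_k$ is at least $-\delta^*$. Hence
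\begin{equation}\label{eq:conc}
\Omega(w)\ge(e^{-\delta^*h}|w|)^k,\qquad 0\le k\le d,
\end{equation}
with equality if $k=d$ and $|w|\ge e^{-\tau_dh}$. Cauchy's estimate on $|w|=R$ now gives \eqref{eq:tail}.

Let $\delta^*<\delta'<\delta$. We apply the Borel--Carath\'eodory inequality to $\ln\chi$ in $|w|<e^{\delta h}$. For $|w|\le e^{\delta'h}$ and large $h$ it gives
\[
|\ln\chi(w)|\le\frac{2(\ln K+Ch)}{e^{(\delta-\delta')h}-1}\le\ln(2K).
\]
Thus $|\chi_k|\le2Ke^{-k\delta'h}$. By \eqref{eq:conc}, $|\chi_kw^k|\le2Ke^{-(\delta'-\delta^*)h}\Omega(w)$ for $1\le k\le d$. Adding \eqref{eq:tail} for $k>d$ we obtain \eqref{eq:near1}.
\end{proof}

The next two classical facts are used only for comparison with continuous-time control.

\begin{lemma}\label{lem:exp}
Let $\Delta(\rho)=\sum_jP_j(\rho)e^{\omega_j\rho}$, where $P_j$ are nonzero polynomials with $\sum_j(\deg P_j+1)\le D$, and $\omega_j$ are distinct reals with minimum $-1$ and maximum $1$.
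\begin{enumerate}
\item[(i)] (P\'olya--Szeg\H{o} \cite[Part III, Problem 206.2]{PS}, see \cite[Proposition 2.3]{MBN}.) $\Delta$ has at least $2L/\pi-D+1$ zeros in $|\operatorname{Im}\rho|\le L$.
\item[(ii)] (Tur\'an, see \cite{Naz}.) For segments $I'\subset I$ of a vertical line, $\max_I|\Delta|\le(C|I|/|I'|)^D\max_{I'}|\Delta|$, where $C$ is absolute.
\end{enumerate}
\end{lemma}
Part (ii) is usually stated for constant $P_j$. The general case follows by letting exponents coalesce.

\section{The sampled-data closed-loop system}
As in \cite{KF21}, consider
\begin{equation}\label{eq:plant}
z_t=z_{xx}+az,\qquad z(0,t)=u(t),\qquad z(1,t)=0,
\end{equation}
where $x\in[0,1]$. Let $\mu_n=a-\lambda_n$. We assume throughout that
\begin{equation}\label{eq:a}
a>\pi^2,\qquad \mu_n\ne0,\quad n\ge1,
\end{equation}
and denote by $N_0$ the number of positive $\mu_n$. The hold times are $t_j=jh$. Sensors at distinct points $x_1,\dots,x_m\in(0,1)$ are read with a fixed relative offset $\theta\in[0,1)$:
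\[
y_j=\operatorname{col}\{z(x_i,t_j-\theta h)\}_{i=1}^m .
\]
For $t\in[t_j,t_{j+1})$ we use either the zero-order hold or the generalized hold of \cite{KF21}:
\begin{equation}\label{eq:hold}
u(t)=v_j\quad(r=1),\qquad\qquad \dot u(t)=v_j\quad(r=2).
\end{equation}
A controller of dimension $N\ge0$ is any system
\begin{equation}\label{eq:ctrl}
\begin{aligned}
X_{j+1}&=A_cX_j+B_cy_j+(r-1)B_uu(t_j),\qquad X_j\in\R^N,\\
v_j&=C_cX_j+D_cy_j+(r-1)D_uu(t_j)
\end{aligned}
\end{equation}
with real matrices, which may depend on $h$.

The closed-loop state consists of $z(\cdot,t_j)\in L^2(0,1)$, $y_j$, $X_j$ and, if $r=2$, $u(t_j)$. Since $\theta<1$, the smoothing property of the heat semigroup shows that the one-step map $\mathcal M$ is bounded and of trace class. The \emph{decay rate} is $-h^{-1}\ln\varrho(\mathcal M)$, where $\varrho$ is the spectral radius. It is the supremum of those $\delta$ for which all solutions are $O(e^{-\delta t})$.

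The modes of \eqref{eq:plant} satisfy $\dot z_n=\mu_nz_n+\phi_n'(0)u$, and the transfer function is
\[
G(x,s)=\frac{\sin(\sqrt{a-s}\,(1-x))}{\sin\sqrt{a-s}}\overset{L^2}{=}\sum_{n\ge1}\frac{\phi_n'(0)\phi_n(x)}{s-\mu_n}.
\]
Denote
\[
S_1=-G(\cdot,0),\qquad S_2=-G_s(\cdot,0),\qquad \beta_n=\phi_n'(0)\mu_n^{-r},\qquad w_n=e^{-\mu_nh},
\]
so that $S_r=\sum\beta_n\phi_n$ in $L^2(0,1)$. The response from rest to $v_j\equiv1$ is
\[
Z(x,t)=\sum_{n\ge1}\beta_n\phi_n(x)e^{\mu_nt}-S_r(x)-(r-1)tS_1(x),\qquad t>0.
\]
Let $w$ be the one-step delay variable. The transfer function from $v_j$ to the reading of a sensor at $x$ is $(1-w)Y(x,w)$, where $Y=\sum_{k\ge1}Z(x,(k-\theta)h)w^k$. Summation gives
\begin{equation}\label{eq:Y}
\begin{aligned}
Y(x,w)&=Y_0(x,w)+\sum_{n\ge1}\beta_n\phi_n(x)e^{-\theta\mu_nh}\frac{w}{w_n-w},\\
Y_0(x,w)&=-S_r(x)\frac w{1-w}-(r-1)hS_1(x)\frac{w(1-\theta+\theta w)}{(1-w)^2}.
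\end{aligned}
\end{equation}

Let $q_0=\det(I-wA_c)$. The transfer functions of \eqref{eq:ctrl} from $u(t_j)$ and from the $i$th sensor are $p_0/q_0$ and $p_i/q_0$, with numerators of degree at most $N$. Opening the loop at $v_j$ changes $\mathcal M$ by an operator of rank at most one. The open-loop map is block triangular, with Fredholm determinant $q_0(w)(1-w)^{r-1}\prod_n(1-w/w_n)$. Multiplying by the return difference we obtain
\begin{equation}\label{eq:det}
\det(I-w\mathcal M)=\Big[q(w)-(1-w)^r\sum_{i=1}^mp_i(w)Y(x_i,w)\Big]\prod_{n\ge1}(1-w/w_n),
\end{equation}
where $q=q_0$ for $r=1$ and $q=(1-w)q_0-hwp_0$ for $r=2$. Thus
\begin{equation}\label{eq:deg}
q(0)=1,\qquad \deg q\le N+r-1,\qquad \deg p_i\le N.
\end{equation}
Conversely, by the observer canonical form, all real polynomials satisfying \eqref{eq:deg} arise from some controller \eqref{eq:ctrl}. The decay rate is at least $\delta$ if and only if \eqref{eq:det} has no zeros in $|w|<e^{\delta h}$.

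\section{Dynamic control with one sensor}
Let $m=1$ and $x_1=x_*$. Denote $\bar N=\max\{N+1,N_0\}$ and $T_n=\sum_{k\le n}\beta_k\phi_k(x_*)$.

\textbf{Assumption 1:} $\phi_n(x_*)\ne0$ for $1\le n\le\bar N$. If $\theta>0$, then $S_1(x_*)\ne0$. If $\theta=0$, then $T_n\ne0$ for $1\le n\le N_0$ and $T_n\ne S_r(x_*)$ for $N_0\le n\le\bar N$.

Each condition excludes the zeros of a nonzero entire function of $x_*$. Hence, for given $a$ and $N$, only finitely many positions are excluded.

Suppose that $N\ge N_0-1$. Let $\sigma_1\ge\sigma_2\ge\dots$ be the sequence formed by all $\mu_n$ and $r$ zeros. Its first $N+r+1$ terms are $\mu_1,\dots,\mu_{N+1}$ and these zeros. Let
\[
\nu_k=\theta\sigma_k+(1-\theta)\sigma_{k+1},
\]
and fix $-\sigma_{N+r+1}<\alpha_0<\alpha_1<-\nu_{N+r+1}$. Let $R=e^{\alpha_1h}$ and $P(w)=(1-w)^rY(x_*,w)$. In $|w|\le R$ the poles of $P$ are $w_1,\dots,w_{N+1}$, and they are simple.

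\begin{lemma}\label{lem:zeros}
Under Assumption 1, for large $h$ the zeros of $P$ in $|w|\le R$ are $0,b_1,\dots,b_{N+r}$, where $|b_k|=e^{-\nu_kh+o(h)}$. The ratios $b_k/w_n$, $n\le N+1$, stay away from $1$. On $|w|=R$ the modulus of $P$ is constant up to a factor $1+o(1)$.
\end{lemma}
\begin{proof}
Fix $\alpha\in(-\mu_1,\alpha_1]$ different from all $-\sigma_j$ and $-\nu_j$, and let $\sigma_k>-\alpha>\sigma_{k+1}$. By the argument principle, $P$ has $k+W$ zeros inside the circle $|w|=e^{\alpha h}$, where $W$ is the winding number of $Y(x_*,\cdot)$ on this circle.

Let $\theta=0$, and let $n$ be the number of $\mu_j>-\alpha$. By \eqref{eq:Y}, $Y$ converges uniformly on the circle to $-T_n$ if $\alpha<0$ and to $S_r(x_*)-T_n$ if $\alpha>0$. The limit is nonzero, so $W=0$.

Let $\theta>0$. We assign the exponent $\sigma=\mu_n$ to the $n$th term of \eqref{eq:Y} and $\sigma=0$ to $Y_0$. On the circle, the term with exponent $\sigma$ has modulus at most
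\[
\exp\{h(\min\{\sigma+\alpha,0\}-\theta\sigma)+o(h)\}.
\]
By Assumption 1, equality holds for $\sigma\ge\sigma_{N+r+1}$. The rate increases strictly with $\sigma$ for $\sigma<-\alpha$ and decreases strictly for $\sigma>-\alpha$. Hence one term dominates the sum of all the others. If $\nu_k<-\alpha$, it is the term with exponent $\sigma_k$, which is asymptotically constant on the circle, and $W=0$. If $\nu_k>-\alpha$, it is the term with exponent $\sigma_{k+1}$, which is asymptotically a multiple of $w$, and $W=1$.

In both cases $k+W=1+\#\{j:\nu_j>-\alpha\}$. Since $P(0)=0$ and $\nu_1<\mu_1$, varying $\alpha$ gives the first claim. Taking $\alpha=\alpha_1$ gives the last one. For $\theta>0$ no $\nu_k$ equals a $\mu_n$, which gives the second claim. For $\theta=0$, the function $(1-v)Y(x_*,w_nv)$ converges uniformly near $v=1$ to an affine function with value $\beta_n\phi_n(x_*)\ne0$ at $v=1$. So it has no zeros in a fixed neighborhood of $1$.
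\end{proof}

Denote
\[
A(w)=\prod_{n=1}^{N+1}(1-w/w_n),\qquad B(w)=\prod_{k=1}^{N+r}(1-w/b_k),\qquad \Pi=AB.
\]
Then $P=wBE/A$, where $E$ is analytic and has no zeros in $|w|\le R$. By Lemma \ref{lem:zeros} and the maximum principle for $E^{\pm1}$, we have $\max|E|\le2\min|E|$ on this disc for large $h$. For any polynomials with $\deg q\le N+r-1$ and $\deg p\le N$, let
\begin{equation}\label{eq:chi}
\chi=A(q-pP),\qquad\text{so that}\qquad \frac{\chi}{w\Pi}=\frac q{wB}-\frac{pE}A .
\end{equation}
If $q(0)=1$ and $p=p_1$, then $\chi$ and \eqref{eq:det} have the same zeros in $|w|\le R$.

Fix a small $\eta>0$. Let $\mathcal C_A$ consist of the circles $|w/w_n-1|=\eta$, $n\le N+1$. Let $\mathcal C_B$ consist of the circle $|w|=\eta w_1$, the circles $|w/b_k-1|=\eta$ with $\nu_k\ne0$ and, if some $\nu_k$ vanishes, the boundary of the annulus $e^{-\eta h}\le|w|\le e^{\eta h}$. For large $h$ these contours bound disjoint regions in $|w|\le e^{\alpha_0h}$. The contour $\mathcal C_A$ encloses the zeros of $A$, and $\mathcal C_B$ encloses those of $wB$. Since $q/(wB)=O(w^{-2})$ at infinity, \eqref{eq:chi} yields the constraint
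\begin{equation}\label{eq:constraint}
\oint_{\mathcal C_B}\frac{\chi(w)}{w\Pi(w)}\,dw=0.
\end{equation}
For $|w|=R$, Cauchy's formula and \eqref{eq:chi} also give
\begin{equation}\label{eq:cauchy}
\frac{q(w)}{wB(w)}=\frac1{2\pi i}\oint_{\mathcal C_B}\frac{\chi(v)\,dv}{v\Pi(v)(w-v)},\qquad
\frac{p(w)}{A(w)}=-\frac1{2\pi i}\oint_{\mathcal C_A}\frac{\chi(v)\,dv}{v\Pi(v)E(v)(w-v)}.
\end{equation}
The integral of $|dv|/|v|$ over $\mathcal C=\mathcal C_A\cup\mathcal C_B$ is bounded. Therefore
\begin{equation}\label{eq:ratio}
\max_{|w|=R}|\chi/\Pi|\le C\max_{\mathcal C}|\chi/\Pi|.
\end{equation}

We use Lemma \ref{lem:main} with $d=2N+r+1$ and with $\tau_i$ the decreasing rearrangement of
\begin{equation}\label{eq:list}
\mu_1,\dots,\mu_N,\qquad \nu_1,\dots,\nu_{N+r},\qquad \tilde\mu=\max\{\mu_{N+1},\nu_{N+r}\}.
\end{equation}
On $\mathcal C$ and on $|w|=R$, each factor $1-w/c$ of $\Pi$ has modulus comparable to $\max\{1,|w/c|\}$. Hence on these sets
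\begin{equation}\label{eq:compare}
\frac{\Omega(w)}{|\Pi(w)|}=e^{o(h)}\frac{\max\{1,e^{\tilde\mu h}|w|\}}{\max\{1,e^{\mu_{N+1}h}|w|\}} .
\end{equation}
The last fraction is nondecreasing in $|w|$, and it equals $e^{o(h)}$ on $\mathcal C_B$. So $|\Pi|=e^{o(h)}\Omega$ on $\mathcal C_B$, and \eqref{eq:ratio} implies
\begin{equation}\label{eq:K}
K:=\max_{|w|=R}\frac{|\chi|}{\Omega}\le e^{o(h)}\max_{\mathcal C}\frac{|\chi|}{\Omega}.
\end{equation}
Relations \eqref{eq:constraint} and \eqref{eq:K} hold for every controller. They lead to the first main result.

\begin{theorem}\label{thm:dim}
Consider \eqref{eq:plant} under \eqref{eq:a}, with hold \eqref{eq:hold}, offset $\theta\in[0,1)$ and one sensor satisfying Assumption 1. Let $\delta_N(h)$ be the supremum of the decay rates over all controllers \eqref{eq:ctrl} of dimension $N$. If $N<N_0$, then $\limsup_{h\to\infty}\delta_N(h)<0$. If $N\ge N_0$, then
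\begin{equation}\label{eq:rate}
\lim_{h\to\infty}\delta_N(h)=\delta_N^*:=-\frac{\mu_1+2\sum_{n=2}^{N+1}\mu_n+\theta\left(\mu_1+\min\{\mu_N,0\}-2\mu_{N+1}\right)}{2N+r+1}.
\end{equation}
In this case, for large $h$ the linear equations
\begin{equation}\label{eq:pade}
A(w)\big(q(w)-p(w)P(w)\big)=1+O(w^{2N+r+1}),\qquad w\to0,
\end{equation}
have a unique solution with $\deg q\le N+r-1$ and $\deg p\le N$. The decay rate of the resulting controller tends to $\delta_N^*$.
\end{theorem}
\begin{proof}
Since $\delta_N(h)$ is nondecreasing in $N$, we may assume $N\ge N_0-1$. Let $\delta^*$ be given by \eqref{eq:Omega} and \eqref{eq:list}. For $N=N_0-1$ the numbers \eqref{eq:list} are nonnegative and include $\mu_1$, so $\delta^*<0$. For $N\ge N_0$ we have
\[
\tilde\mu=\nu_{N+r}=\theta\min\{\mu_N,0\}+(1-\theta)\mu_{N+1},\qquad
\sum_{k=1}^{N+r}\nu_k=\sum_{n=1}^{N+1}\mu_n-(1-\theta)\mu_1-\theta\mu_{N+1},
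\]
so $\delta^*=\delta_N^*$.

\emph{Upper bound on the rate.} Suppose that along a sequence $h\to\infty$ there are controllers with decay rate at least a fixed $\delta\in(\delta^*,\alpha_1]$. Let $K'=\max\{K,1\}$. From \eqref{eq:near1}, \eqref{eq:K} and $\Omega\ge1$ we get $K'\le e^{o(h)}(1+K'e^{-\varepsilon h})$. Hence $K'\le e^{o(h)}$. By \eqref{eq:near1} again, $(\chi-1)/\Pi\to0$ uniformly on $\mathcal C_B$. Then \eqref{eq:constraint} gives
\[
\frac1{2\pi i}\oint_{\mathcal C_B}\frac{dw}{w\Pi(w)}\to0 .
\]
However, the circle around the origin contributes exactly $1$. On the rest of $\mathcal C_B$ we have $\Omega(w)\ge|w|/w_1\ge e^{\varepsilon h}$, so its contribution tends to $0$. This contradiction proves $\limsup\delta_N(h)\le\delta^*$.

\emph{Construction.} Let $N\ge N_0$. Then $\tau_d=\nu_{N+r}<0$, and $b=b_{N+r}$ is a simple zero of $\Pi$. Consider any pair $(q,p)$ of admissible degrees for which
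\[
\chi=\chi_0+\chi_dw^d+\psi,\qquad \psi=O(w^{d+1}).
\]
We claim that
\begin{equation}\label{eq:apriori}
K\le e^{o(h)}|\chi_0|.
\end{equation}
Let $c=|\chi_d|e^{d\delta^*h}$. By \eqref{eq:tail}, $c\le K$ and $|\psi|\le Ke^{-\varepsilon h}\Omega$ on $\mathcal C$. Furthermore,
\[
|\chi_dw^d|=c\prod_{i=1}^d(e^{\tau_ih}|w|)\le c\,\Omega(w)\min\{1,e^{\tau_dh}|w|\}.
\]
This is at most $Ke^{-\varepsilon h}\Omega$ on all components of $\mathcal C_B$ except the circle around $b$. By Lemma \ref{lem:zeros}, $|b\Pi'(b)|=e^{o(h)}\prod_i(e^{\tau_ih}|b|)$. So the residue of $\chi_dw^d/(w\Pi)$ at $b$ has modulus $e^{o(h)}c$. Now \eqref{eq:constraint} and \eqref{eq:K} give, respectively,
\[
c\le e^{o(h)}\big(|\chi_0|+Ke^{-\varepsilon h}\big),\qquad K\le e^{o(h)}\big(|\chi_0|+c+Ke^{-\varepsilon h}\big).
\]
This proves \eqref{eq:apriori}.

If $\chi_0=0$, then $\chi\equiv0$ by \eqref{eq:apriori}, and $q=p=0$ by \eqref{eq:cauchy}. Thus the real linear map $(q,p)\mapsto(\chi_0,\dots,\chi_{d-1})$ between spaces of dimension $d$ is injective. So \eqref{eq:pade} has a unique solution. It satisfies $q(0)=\chi_0=1$ and therefore defines a controller. For any fixed $\delta<\delta^*$, \eqref{eq:tail} and \eqref{eq:apriori} give
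\[
|\chi(w)-1|\le e^{o(h)}e^{d(\delta-\delta^*)h}<1,\qquad |w|\le e^{\delta h},
\]
for large $h$. Hence the decay rate of this controller is at least $\delta$.
\end{proof}

\begin{corollary}\label{cor:dim}
Let \eqref{eq:a} hold and let $\delta\ge0$ differ from all $\delta_N^*$, $N\ge N_0$. Let $N^*$ be the least $N\ge N_0$ with $\delta_N^*>\delta$. For each $x_*$ outside a finite set and all large enough $h$, the least dimension of a controller \eqref{eq:ctrl} with decay rate greater than $\delta$ is exactly $N^*$. Moreover,
\[
N^*=\frac{\sqrt{3(a+\delta)}}{\pi}+O(1)
\]
with an absolute constant.
\end{corollary}
\begin{proof}
Apply Theorem \ref{thm:dim} to $N^*$ and $N^*-1$. For $N\ge N_0$ we have $a<\lambda_{N+1}$, so \eqref{eq:rate} gives $\delta_N^*=\pi^2N^2/3-a+O(N)$ with an absolute constant.
\end{proof}

\begin{remark}
Under synchronous periodic sampling, the controller of \cite{KF21} with an $N$-dimensional observer has the form \eqref{eq:ctrl} with $r=2$ and $\theta=0$, where $X_j$ is the observer state at $t_j$. In the setting of Corollary \ref{cor:dim}, let $N<N^*$. Then no choice of gains, and no improvement of the LMIs, can guarantee a rate greater than $\delta$ once both sampling bounds in \cite{KF21} are large. By \eqref{eq:rate}, both holds have the same stabilization threshold, and an offset always lowers the limiting rate.
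\end{remark}

\section{Static control with several sensors}
Let now $N=0$ and $\theta=0$, so that
\begin{equation}\label{eq:static}
v_j=(r-1)k_0u(t_j)+\ell(z(\cdot,t_j)),\qquad \ell(f)=\sum_{i=1}^mk_if(x_i).
\end{equation}
The gains and the positions are both free and may depend on $h$. By \eqref{eq:Y}, the bracket in \eqref{eq:det} equals $(1-w)^r\Gamma(w)$, where
\begin{equation}\label{eq:Gamma}
\begin{gathered}
\Gamma(w)=1+\frac{\gamma_{-1}hw}{(1-w)^2}+\frac{\gamma_0w}{1-w}+\sum_{n\ge1}\frac{\gamma_nw}{w_n-w},\\
\gamma_{-1}=(r-1)(\ell(S_1)-k_0),\qquad \gamma_0=1+\ell(S_r),\qquad \gamma_n=-\beta_n\ell(\phi_n).
\end{gathered}
\end{equation}
Let $w_0=1$, and let $\mathcal O_n$ be the circle $|w/w_n-1|=\frac12$. For large $h$,
\begin{equation}\label{eq:res}
\gamma_n=-\frac1{2\pi i}\oint_{\mathcal O_n}\Gamma\,\frac{dw}w\quad(n\ge0),\qquad
\gamma_{-1}=\frac1{2\pi ih}\oint_{\mathcal O_0}(w-1)\Gamma\,\frac{dw}w .
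\end{equation}
For $k\ge1$ denote $\Pi_k=(1-w)^r\prod_{n=1}^k(1-w/w_n)$. If $\Gamma$ is replaced by $1/\Pi_k$ in \eqref{eq:res}, then the integral for $\gamma_1$ tends to $1$. The other integrals with index at most $k$ tend to $0$, because $|\Pi_k|\to\infty$ on their circles. We will see that the best rate depends on how many of these limiting values the sensors can produce.

This is a question about quadrature. Define $F$ on $(-1,1)$ by $S_r(x)=\phi_1(x)F(\cos\pi x)$, and let
\[
\mathcal I(f)=\int_0^1f(\cos\pi x)\phi_1^2(x)\,dx,\qquad \mathcal Q(f)=\sum_{i=1}^mc_if(\xi_i),\qquad \xi_i=\cos\pi x_i,\quad c_i=-\beta_1k_i\phi_1(x_i).
\]
Then $\mathcal I(1)=1$, $\mathcal I(U_n)=0$ for $n\ge1$, and $\mathcal I(F)=\beta_1$. Therefore
\begin{equation}\label{eq:quad}
\beta_1\gamma_0=\mathcal I(F)-\mathcal Q(F),\qquad \beta_1\gamma_n=\beta_n\mathcal Q(U_{n-1}),\quad n\ge1.
\end{equation}
Let $\mathcal V_k$ be the span of $F$ and the polynomials of degree less than $k$.

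\begin{lemma}\label{lem:quad}
(i) If $2m\ge N_0$, no sequence of $m$-point rules $\mathcal Q$ with nodes in $(-1,1)$ converges to $\mathcal I$ on $\mathcal V_{2m}$.

(ii) If $2m>N_0$, there is a rule with $m$ distinct nodes in $(-1,1)$ that equals $\mathcal I$ on $\mathcal V_{2m-1}$. Near this rule, the map $(\xi_i,c_i)_{i=1}^m\mapsto\mathcal Q|_{\mathcal V_{2m-1}}$ is a local diffeomorphism.
\end{lemma}
\begin{proof}
We use the classical identity $\sin\omega t=\omega\sin t\;{}_2F_1(1-\omega,1+\omega;\frac32;\sin^2\frac t2)$ with $t=\pi(1-x)$ and $\omega=\sqrt{a-s}/\pi$. Together with the product formula for $\sin\pi\omega$, it gives
\[
G(x,s)=\frac{\sin\pi x}\pi\sum_{k\ge0}\frac{k!}{(3/2)_k}\Big(\frac{1+\cos\pi x}2\Big)^k\prod_{n>k}\frac{\lambda_n}{s-\mu_n},\qquad 0<x<1,
\]
where $(\cdot)_k$ is the rising factorial. For $k\ge N_0$ the product is positive at $s=0$ and has negative derivative there. Hence $f=(-1)^rF$ satisfies
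\begin{equation}\label{eq:sign}
f^{(k)}>0\ \text{ on }(-1,1),\qquad k\ge N_0.
\end{equation}
Let $\mathcal Q_0$ be the $m$-point Gauss rule for $\mathcal I$, whose nodes are the zeros of $U_m$. By \eqref{eq:sign} with $k=2m$, $f$ exceeds its Hermite interpolant at these double nodes everywhere except at the nodes. Thus
\begin{equation}\label{eq:gauss}
\mathcal Q_0(f)<\mathcal I(f).
\end{equation}

(i) Suppose that such a sequence exists. The monic polynomial $\pi_m$ with zeros $\xi_1,\dots,\xi_m$ satisfies $\mathcal Q(\xi^k\pi_m)=0$ for $0\le k<m$. This linear system for its coefficients involves moments of order at most $2m-1$, and its limit matrix is positive definite. So the nodes, and then the weights, converge to those of $\mathcal Q_0$. Hence $\mathcal Q(f)\to\mathcal Q_0(f)$, which contradicts \eqref{eq:gauss}.

(ii) For $0\le\vartheta\le\bar\vartheta=(m+1)/m$, let $\mathcal Q_\vartheta$ be the interpolatory rule at the zeros of $U_m-\vartheta U_{m-1}$. These zeros are real and simple. They lie in $(-1,1)$, except that the largest equals $1$ for $\vartheta=\bar\vartheta$ \cite[Section 3.3]{Sz}. By orthogonality the rule is exact up to degree $2m-2$. Applying it to squared Lagrange polynomials shows that its weights are positive.

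By the above series, $f(1-)$ exists in $(-\infty,+\infty]$. If it is infinite, then $\mathcal Q_\vartheta(f)\to+\infty$ as $\vartheta\uparrow\bar\vartheta$. If it is finite, we interpolate $f$ at $1$ and doubly at the other nodes of $\mathcal Q_{\bar\vartheta}$. By \eqref{eq:sign} with $k=2m-1$, the remainder has the sign of $(\xi-1)\prod_{\xi_i\ne1}(\xi-\xi_i)^2$. So $\mathcal Q_{\bar\vartheta}(f)>\mathcal I(f)$. In both cases, \eqref{eq:gauss} and continuity give $\vartheta\in(0,\bar\vartheta)$ with $\mathcal Q_\vartheta(f)=\mathcal I(f)$.

If the Jacobian at this rule were singular, some nonzero element of $\mathcal V_{2m-1}$ would have $m$ double zeros. By Rolle's theorem and \eqref{eq:sign}, its $F$-component would vanish. It would then be a nonzero polynomial of degree at most $2m-2$ with $2m$ zeros, which is impossible.
\end{proof}

\begin{theorem}\label{thm:stat}
Consider \eqref{eq:plant} under \eqref{eq:a}, with hold \eqref{eq:hold} and $\theta=0$. Let $\bar\delta_m(h)$ be the supremum of the decay rates over all gains and all $m\ge1$ sensor positions in \eqref{eq:static}. If $2m\le N_0$, then $\limsup_{h\to\infty}\bar\delta_m(h)<0$. If $2m>N_0$, then
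\begin{equation}\label{eq:rate2}
\lim_{h\to\infty}\bar\delta_m(h)=-\frac1{2m+r}\sum_{n=1}^{2m}\mu_n=\frac{2m(a_m-a)}{2m+r},\qquad a_m=\frac{\pi^2(2m+1)(4m+1)}6 .
\end{equation}
\end{theorem}
\begin{proof}
Let $d=2m+r$, and let $\tau_i$ consist of $\mu_1,\dots,\mu_{2m}$ and $r$ zeros. Then $\delta^*$ in \eqref{eq:Omega} is the right-hand side of \eqref{eq:rate2}.

\emph{Upper bound on the rate.} First let $2m\ge N_0$, and fix $\max\{0,-\mu_{2m}\}<\alpha_0<\alpha_1<-\mu_{2m+1}$. Suppose that along a sequence $h\to\infty$ the decay rate is at least a fixed $\delta\in(\delta^*,\alpha_1]$. Let $K=\max\{1,|\gamma_{-1}|,\dots,|\gamma_{2m}|\}$.

In $\mathcal Q(U_{n-1})$ we may replace $U_{n-1}$ by its interpolation polynomial at the $m$ nodes. By Markov's inequality, $|U_{n-1}^{(k)}|\le n^{2k+1}$ on $[-1,1]$. So, by Newton's formula, the coefficients of this polynomial in the basis $U_0,\dots,U_{m-1}$ are at most $Cn^{2m}$, wherever the nodes are. By \eqref{eq:quad}, $|\gamma_n|\le CKn^{2m}$ for all $n\ge1$. Hence $|\Gamma|\le CK$ on $|w|=R$.

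Lemma \ref{lem:main}, applied to $\chi=\Pi_{2m}\Gamma$, now gives
\[
|\Gamma-1/\Pi_{2m}|\le CKe^{-\varepsilon h}\quad\text{on }\mathcal O_0,\dots,\mathcal O_{2m}.
\]
By \eqref{eq:res}, $\gamma_1-1$ and $\gamma_{-1},\gamma_0,\gamma_2,\dots,\gamma_{2m}$ are all $o(K)$. Therefore $K$ is bounded and all these quantities tend to $0$. By \eqref{eq:quad}, $\mathcal Q\to\mathcal I$ on $\mathcal V_{2m}$, contrary to Lemma \ref{lem:quad}(i). Thus $\limsup\bar\delta_m(h)\le\delta^*$.

If $2m\le N_0$, we use $\bar\delta_m\le\bar\delta_{m'}$ with $m'=\lceil N_0/2\rceil$. It suffices to check that $\sum_{n\le2m'}\mu_n>0$. This is clear for even $N_0$. For odd $N_0\ge3$ it follows from $\mu_1+\mu_{N_0+1}>\pi^2(N_0^2-2N_0-2)>0$.

\emph{Construction.} Let $2m>N_0$, so that $\tau_d=\mu_{2m}<\tau_{d-1}$. Denote $g=(\gamma_{1-r},\dots,\gamma_{2m-1})\in\R^{d-1}$. Let $g^*$ be the vector with $\gamma_1=1$ and all other entries zero. By Lemma \ref{lem:quad}(ii) and \eqref{eq:quad}, every $g$ in a closed ball $\mathcal B$ around $g^*$ is produced by positions and gains that depend continuously on $g$ and do not depend on $h$. For $r=2$, the gain $k_0$ sets $\gamma_{-1}$. The remaining $\gamma_n$, $n\ge2m$, are then uniformly bounded continuous functions of $g\in\mathcal B$.

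Let $\Gamma_g^{\rm t}=\sum_{n\ge2m}\gamma_nw/(w_n-w)$ be the tail of \eqref{eq:Gamma}. Since $\deg\Pi_{2m-1}=d-1$, the terms of degree at least $d$ in the Taylor series of $\Pi_{2m-1}\Gamma_g^{\rm t}$ add up to
\[
\Psi_g(w)=w^d\sum_{n\ge2m}\frac{\gamma_ne^{\mu_nh}}{1-w/w_n}\prod_{i=1}^{d-1}\big(e^{\mu_nh}-e^{\tau_ih}\big).
\]
Hence, for $h\ge1$,
\begin{equation}\label{eq:Psi}
|\Psi_g(w)|\le C\prod_{i=1}^d(e^{\tau_ih}|w|)=C(e^{-\delta^*h}|w|)^d,\qquad |w|\le w_{2m}/2.
\end{equation}
The function $(1+\Psi_g)/\Pi_{2m-1}-\Gamma_g^{\rm t}$ is rational with denominator $\Pi_{2m-1}$. It is bounded at infinity and equals $1$ at the origin. So it has the form of the part of \eqref{eq:Gamma} with $n<2m$, with a unique real coefficient vector $\Phi_h(g)$, which is continuous in $g$.

This vector is given by \eqref{eq:res} with $\Gamma$ replaced by $(1+\Psi_g)/\Pi_{2m-1}$. On $\mathcal O_0,\dots,\mathcal O_{2m-1}$, \eqref{eq:Psi} gives $|\Psi_g/\Pi_{2m-1}|\le C|w|/w_{2m}\to0$. Therefore $\Phi_h\to g^*$ uniformly on $\mathcal B$. By Brouwer's theorem, $\Phi_h$ has a fixed point $g\in\mathcal B$ for large $h$. For the corresponding feedback, $\Pi_{2m-1}\Gamma=1+\Psi_g$, that is,
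\[
\det(I-w\mathcal M)=(1+\Psi_g(w))\prod_{n\ge2m}(1-w/w_n).
\]
Fix $\delta<\delta^*$. By \eqref{eq:Psi} and $\delta^*<-\mu_{2m}$, this function has no zeros in $|w|\le e^{\delta h}$ for large $h$.
\end{proof}

\begin{corollary}\label{cor:stat}
Let \eqref{eq:a} hold. For all large enough $h$, the plant \eqref{eq:plant} can be stabilized by \eqref{eq:static} if $a<a_m$ and cannot if $a>a_m$. Thus the least number of sensors for large $h$ is $\frac{\sqrt3}2N_0+O(1)$.
\end{corollary}
\begin{proof}
Since $a_m$ is the mean of $\lambda_1,\dots,\lambda_{2m}$, the inequality $a<a_m$ implies $2m>N_0$. Apply Theorem \ref{thm:stat}.
\end{proof}

\begin{remark}\label{rem:cont}
Under continuous-time feedback $u(t)=\ell(z(\cdot,t))$, let $\Delta(\rho)=\sinh\rho-\sum_ik_i\sinh(\rho(1-x_i))$. Each zero of $\Delta(\rho)/\rho$ gives a closed-loop eigenvalue $a+\rho^2$. If $a>\pi^2(m+1)^2$, Lemma \ref{lem:exp}(i) gives such a zero with $|\operatorname{Im}\rho|\le\sqrt a$, and the loop is not exponentially stable. Since $a_m>\pi^2(m+1)^2$ for $m\ge4$, slow sampling then stabilizes plants that continuous-time static feedback from $m$ sensors cannot.
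\end{remark}

\section{Examples}
In the example of \cite{KF21}, $a=10$ and $N_0=1$. The LMIs were verified there for $N$ between $6$ and $14$, measurement intervals up to $0.016$ and a decay rate below $0.1$. For the same hold, $\theta=0$ and $x_*$ satisfying Assumption 1, Theorem \ref{thm:dim} shows that $N=1$ is the least stabilizing dimension for long periods. The limiting rate is $(9\pi^2-30)/5\approx11.77$. If the sensor may be placed freely, Theorem \ref{thm:stat} gives $N=0$ with limiting rate $(5\pi^2-20)/4\approx7.34$. Note that \cite{KF21} allows variable sampling, whereas our constructions do not. Further thresholds are given in Table \ref{tab}.

\begin{table}[h]
\centering
\begin{tabular}{|l|c|c|c|c|c|c|}
\hline
$N$ or $m$ & 1 & 2 & 3 & 4 & 5 & 10\\ \hline
Dimension $N$, one sensor, $h\to\infty$ (Theorem \ref{thm:dim}) & 3 & 5.4 & 8.43 & 12.11 & 16.45 & 48.14\\ \hline
Static, $m$ sensors, $h\to\infty$ (Theorem \ref{thm:stat}) & 2.5 & 7.5 & 15.17 & 25.5 & 38.5 & 143.5\\ \hline
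Static, $m$ sensors, continuous time (upper bound, Remark \ref{rem:cont}) & 4 & 9 & 16 & 25 & 36 & 121\\ \hline
\end{tabular}
\caption{Stabilization thresholds for $a/\pi^2$ with $\theta=0$.}\label{tab}
\end{table}

Our second example shows that, with another boundary condition, the advantage of sampling is unbounded. For $\kappa\ge2$ consider
\begin{equation}\label{eq:robin}
z_t=z_{xx}-bz,\qquad z(0,t)=u(t),\qquad z_x(1,t)=\kappa z(1,t),\qquad b=\tfrac23\kappa^2 .
\end{equation}

\begin{proposition}\label{prop:sep}
(i) For all large enough $h$ there are $x_1\in(0,1)$ and $k_1\in\R$ such that $u(t)=k_1z(x_1,t_j)$, $t\in[t_j,t_{j+1})$, stabilizes \eqref{eq:robin} with decay rate greater than $\kappa^2/9$.

(ii) If a continuous-time controller $\dot X=A_cX+B_cy$, $u=C_cX+D_cy$ of dimension $N$, with $m$ point measurements in $(0,1)$, exponentially stabilizes \eqref{eq:robin}, then $(m+1)(N+1)\ge c\kappa$, where $c>0$ is an absolute constant.
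\end{proposition}
\begin{proof}
(i) Let $\mu_n$ and $\phi_n$ now denote the eigenvalues and normalized eigenfunctions of \eqref{eq:robin}, and let $-S_1$ be its steady state for $u=1$. We have $\mu_1=\kappa_1^2-b$, where $\kappa_1=\kappa\tanh\kappa_1>1.9$. So $0<\mu_1<\kappa^2/3$, while $\mu_n<-b$ for $n\ge2$. Formulas \eqref{eq:det} and \eqref{eq:Gamma} hold with $r=m=1$ and uniformly bounded $\beta_n\phi_n$.

The function $S_1/\phi_1-\beta_1$ is analytic and nonconstant on $(0,1)$, and has zero mean with weight $\phi_1^2$. It therefore has a zero of odd order, near which it is strictly monotone. Since
\[
\gamma_1=-k_1\beta_1\phi_1(x_1),\qquad \gamma_0=1-\gamma_1\frac{S_1(x_1)}{\beta_1\phi_1(x_1)},
\]
all $(\gamma_0,\gamma_1)$ near $(0,1)$ are produced by a continuous choice of $(x_1,k_1)$. The construction in the proof of Theorem \ref{thm:stat} now applies unchanged. It gives every rate below $-(\mu_1+\mu_2)/3$, and this number exceeds $\kappa^2/9$.

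(ii) In this part $c$ and $C$ are absolute constants. Let $J=(m+1)(N+1)$ and $x_0=0$. We look for closed-loop solutions proportional to $e^{st}$, with $s=\rho^2-b$ and spatial profile $\cosh(\rho(1-x))-\kappa\rho^{-1}\sinh(\rho(1-x))$. A nontrivial one exists at each zero of the real entire function $f$ defined by
\[
\Delta(\rho):=\rho f(\rho^2-b)=\tfrac12\big[(\rho-\kappa)H(\rho)+(\rho+\kappa)H(-\rho)\big],\qquad H(\rho)=\sum_{i=0}^mp_i(\rho^2-b)e^{\rho(1-x_i)}.
\]
Here $p_0(s)=\det(sI-A_c)$, and $-p_i/p_0$ are the transfer functions of the controller. Lemma \ref{lem:exp} applies to $\Delta$ with $D=4J$. We compare $|f(\kappa^2/3)|$ with $M=|f(\kappa^2/6)|$ in two ways.

By stability, all zeros $s_j$ of $f$ have negative real parts. Since $f$ has order $1/2$, $f(s)=f(0)\prod_j(1-s/s_j)$. So $f/f(0)$ has nonnegative Taylor coefficients, and $|f|\le M$ on $|s|\le\kappa^2/6$. By Lemma \ref{lem:exp}(i), at least $\kappa/\pi-2J$ zeros $s_j=\rho_j^2-b$ have $|\operatorname{Im}\rho_j|\le\kappa$. As $\operatorname{Re}s_j<0$, they satisfy $|s_j|\le4\kappa^2$. The ratio $|\kappa^2/3-s_j|/|\kappa^2/6-s_j|$ is at least $1+c$ for these zeros and at least $1$ for the others. Hence
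\begin{equation}\label{eq:low}
|f(\kappa^2/3)|\ge e^{c\kappa-CJ}M .
\end{equation}

On the segment $\rho=\sqrt b+i\omega$, $|\omega|\le\kappa/20$, we have $|s|\le\kappa^2/6$, and so $|\Delta|\le\kappa M$. By Lemma \ref{lem:exp}(ii) and oddness of $\Delta$,
\begin{equation}\label{eq:strip}
|\Delta(\rho)|\le C^J\kappa M(1+|\operatorname{Im}\rho|/\kappa)^{4J}
\end{equation}
on the lines $\operatorname{Re}\rho=\pm\sqrt b$. The function $\Delta(\rho)(2+\rho/\kappa)^{-4J}$ is bounded between these lines. By the Phragm\'en--Lindel\"of principle, \eqref{eq:strip} holds on the imaginary axis too.

Let $\xi_i=\kappa(1-x_i)/J$, $0\le i\le m$. Define
\[
\varphi(\xi)=[\xi(1-\xi)]^{6J}\prod_{i:\,\xi_i\le1}(\xi-\xi_i)^{2N+2}
\]
on $[0,1]$, extend it by zero, and let $\hat\varphi(\rho)=\int_0^1\varphi(\xi)e^{-J\rho\xi/\kappa}d\xi$. On $[0,1]$, $\varphi$ is the square of a monic polynomial of degree at most $7J$. The extremal property of Legendre polynomials gives $\hat\varphi(\kappa)\ge C^{-J}$. Also $|\varphi|\le1$ and $|\varphi^{(6J)}|\le2^{8J}(14J)^{6J}$. Integration by parts then gives $|\hat\varphi(\rho)|\le C^J(1+|\rho|/\kappa)^{-6J}$ for $\operatorname{Re}\rho\ge0$.

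The function $\varphi$ and its first $2N$ derivatives vanish at every $\xi_i$. By Fourier inversion, $\int_\R H(i\omega)\hat\varphi(i\omega)\,d\omega=0$. Closing the contour in the right half-plane for the term with $H(-\rho)$, we obtain
\[
\frac1{2\pi}\int_\R\frac{\Delta(i\omega)\hat\varphi(i\omega)}{\kappa-i\omega}\,d\omega=\kappa H(-\kappa)\hat\varphi(\kappa)=\kappa f(\kappa^2/3)\hat\varphi(\kappa).
\]
With \eqref{eq:strip} this yields $|f(\kappa^2/3)|\le C^JM$. Since $M>0$, comparison with \eqref{eq:low} gives $J\ge c\kappa$.
\end{proof}

\section{Conclusions}
For the unstable 1D heat equation with Dirichlet actuation and no zero eigenvalue, we found the long-period limits of the best decay rates of LTI sampled-data controllers in two settings. With one sensor in generic position, about $\sqrt3$ controller states per unstable mode are necessary and sufficient. With synchronous static feedback, about $\sqrt3/2$ freely placed sensors per unstable mode are necessary and sufficient. The optimum for a given finite period, and matching constructions for variable sampling, remain open.

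\end{document}
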